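\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}
\newtheorem*{definition}{Definition}
\newcommand{\Ot}{\widetilde O}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1.} \emph{#2}\par\medskip}

\title{Processor lower bounds for the Hausdorff distance between sets of crossing line segments in sublogarithmic parallel time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alt and Scharf computed the Hausdorff distance of two sets of $n$ line segments in parallel with near-linear work, assuming that segments of the same set do not cross. We determine the cost of dropping this assumption on a randomized CRCW-PRAM that runs in $o(\log n/\log\log n)$ time, for integer coordinates of $O(\log n)$ bits. If $P$ and $Q$ may have $k_P$ and $k_Q$ crossings, $n\le k_P,k_Q\le n^2$, then the directed distance from $P$ to $Q$ requires $k_Q+k_Q^{2/3}k_P^{1/3}$ processors and the undirected distance requires $k_P+k_Q$, up to factors $n^{o(1)}$. The first-last intersection problem with $k\ge n$ crossings requires $n^{2/3-o(1)}k^{1/3}$ processors. These bounds use no hardness assumption and allow arbitrary instructions. Randomized constant-time algorithms for the intersection problem and for comparing the distances with a threshold match them up to a factor $n^\varepsilon$.
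\end{abstract}

\section{Introduction}
\label{sec:intro}
Shapes that are to be compared are often given as sets of line segments, and a standard measure of their resemblance is the \emph{Hausdorff distance}. For compact sets $P,Q$ in the Euclidean plane, the directed distance $d_H(P,Q)$ is the largest distance from a point of $P$ to the set $Q$. The undirected distance $D_H(P,Q)$ is the larger of $d_H(P,Q)$ and $d_H(Q,P)$.

Suppose that $P$ and $Q$ consist of $n$ segments each and that neither set crosses itself. Then both distances can be computed in $O(n\log n)$ sequential time~\cite{ABB}, and Alt and Scharf~\cite{AS} obtained $O(\log^2 n)$ time on a CREW-PRAM with $O(n)$ processors. Their main tool is an algorithm for the \emph{first-last intersection problem}, which asks for the leftmost and the rightmost point at which each red curve segment meets a blue one. It takes $O(\log n)$ time on $O(n\log n)$ processors, and it also assumes that segments of one color do not cross.

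In this paper we ask how far this assumption can be relaxed. For sublogarithmic running times we find the exact exponent of the number of processors as a function of the number of crossings.

Earlier evidence for the difficulty of such problems is of two kinds. The first is conditional. Covering problems for strips~\cite{GO} and the Hausdorff distance of segment sets under translation~\cite{BHP} are 3SUM-hard. The 3SUM hypothesis has recently been refuted~\cite{AV}, and Fischer~\cite{F} has based a number of geometric lower bounds on a different hypothesis. The second kind restricts how the input may be handled. Erickson~\cite{E} proved an $\Omega(n^{4/3})$ bound for detecting point-line incidences by \emph{partitioning algorithms}, which agrees with the running time achieved in~\cite{CZ}. Such a bound does not apply to algorithms that hash the coordinates or work on their bits.

Unconditional bounds with no such restriction are known for circuits of small depth. Rossman~\cite{R} plants a clique in a random graph and looks for a gate at which information about different parts of it is first combined; see also~\cite{LRR}. This method gives nearly optimal bounds for orthogonal vectors in polylogarithmic dimension~\cite{C}. Closest to our work is Lin's bound $n^{k/(100d)}$ for $k$-SUM in depth $d$, for large $k$~\cite{L}. We are not aware of earlier polynomially superlinear bounds of this kind for intersection or distance problems in the plane.

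Our input sets consist of at most $n$ line segments of positive length. The endpoints have integer coordinates of absolute value at most $n^8$; any larger constant exponent may be used instead.

\begin{definition}
A \emph{crossing} of a set of segments is a pair of its segments with a common point that is not an endpoint of both.
\end{definition}

Intersections between the two input sets are never restricted. We consider three problems and associate a number $\Phi$ with each. The parameters $k,k_P,k_Q$ lie between $n$ and $n^2$ and are known to the algorithm.

\begin{problem}[First-Last Intersection]
Given sets $A$ and $B$ of non-vertical segments with at most $k$ crossings each, find for every $a\in A$ its leftmost and rightmost common point with $B$, if there is one. Here $\Phi=n^{2/3}k^{1/3}$.
\end{problem}

\begin{problem}[Directed and Undirected Distance]
Given sets $P$ and $Q$ with at most $k_P$ and $k_Q$ crossings and an integer $\rho>0$, decide whether $d_H(P,Q)\le\rho$, or whether $D_H(P,Q)\le\rho$. Here $\Phi=k_Q+k_Q^{2/3}k_P^{1/3}$ in the directed case and $\Phi=k_P+k_Q$ in the undirected case.
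\end{problem}

Our main result holds for the priority CRCW-PRAM with unbounded memory, unbounded word size and arbitrary local computation.

\begin{theorem}\label{thm:lower}
If a randomized CRCW-PRAM with $p\ge n$ processors solves one of the three problems in $T\ge1$ steps with error probability at most $1/3$, then
\[ p\ \ge\ \Phi/(\log n)^{O(T)} , \]
with an absolute constant in the exponent. For first-last intersection this holds even if a prescribed one of the two sets consists of pairwise disjoint segments. For both distances, $p\ge k_Q/(\log n)^{O(T)}$ holds even if the segments of $P$ are parallel and pairwise disjoint and those of $Q$ are axis-parallel.
\end{theorem}

Thus, with unrestricted crossings, $n^{2-\varepsilon}$ processors need $\Omega(\log n/\log\log n)$ time for the Hausdorff distance, and so do $n^{4/3-\varepsilon}$ processors for first-last intersection. The exponents are optimal for all values of the parameters:

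\begin{theorem}\label{thm:upper}
For every fixed $\varepsilon>0$, each of the three problems can be solved with high probability in constant time on a randomized CRCW-PRAM with $O(\Phi\,n^\varepsilon)$ processors and ordinary arithmetic on words of $O(\log n)$ bits.
\end{theorem}

The proof of Theorem~\ref{thm:lower} follows Rossman's plan. For the term $k_Q$ we plant three pairwise almost independent numbers. This part, including the use of selector bits, is close to Lin's argument. For the fractional exponents such independence is not available, because we must bound the chance that a planted point and a planted line \emph{through that point} affect the same part of the computation. We do so by combining a second moment bound with the classical $L^{3/2}\to L^3$ inequality for the Radon transform~\cite{OS}.

Theorem~\ref{thm:lower} says nothing about the running times of~\cite{AS}. No bound in this model could, since $n$ such processors compute any function of the input in $O(\log n)$ steps. However, the intersection algorithm of~\cite{AS} works for curves that are accessed only through geometric primitives. In that setting a simple adversary argument, in the spirit of~\cite{E}, gives the same bound for every running time.

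\begin{theorem}\label{thm:box}
Let $x$-monotone curve segments be accessible only by asking for the endpoints of a segment, its height at a given $x$-coordinate, or the common points of two segments. Then first-last intersection with error probability at most $1/3$ requires $\Omega(n^{2/3}k^{1/3})$ queries. This holds even if the red segments are pairwise disjoint and every red-blue pair meets at most twice.
\end{theorem}

\section{Random Restrictions and Interactions}
\label{sec:tools}
This section fixes the model and proves two facts about it.

\paragraph{The Machine.} Every input object starts in a memory cell of its own. In one step a processor reads a cell determined by its state and passes to a new state, which is an arbitrary function of the old state and the value read. It may then write; the address and the value depend on the new state. Among simultaneous writers the processor with the lowest number succeeds. The answer to a decision problem is determined by the final state of processor~$1$. A randomized machine is a distribution over deterministic ones. In this section the machine is deterministic.

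Fix a balanced binary tree over the processors and identify each node with the interval $J$ of processors below it. The following functions of the input are called \emph{quantities}:
\begin{itemize}
\item $\sigma_{i,t}$, the state of processor $i$ after step $t$;
\item $\kappa_{c,t}$, the content of cell $c$ after step $t$;
\item $\omega_{c,t,J}$, the value sent to $c$ in step $t$ by the first processor of $J$ that tries to write there, or $\bot$ if there is none.
\end{itemize}
The quantity $\omega_{c,t,\{i\}}$ is a function of $\sigma_{i,t}$. Every other quantity with $t\ge1$ is a function of two earlier ones, a \emph{first argument} $h$ and its \emph{partner}. For $\omega_{c,t,J}$ these belong to the left and the right child of $J$. For $\kappa_{c,t}$ they are $\omega_{c,t,\{1,\dots,p\}}$ and $\kappa_{c,t-1}$. For $\sigma_{i,t}$ they are $\sigma_{i,t-1}$ and $\kappa_{c,t-1}$, where $c$ is the cell read. In the last case the identity of the partner depends on the value of $h$. No quantity serves as a first argument twice, so we may write $h^*[X]$ for the partner of $h$ on input $X$.

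\paragraph{Random Restrictions.} A \emph{$q$-restriction} leaves each Boolean variable free independently with probability $q$ and fixes the others uniformly at random. We use H{\aa}stad's switching lemma~\cite{H,OD}: after a $q$-restriction, a DNF of width $w$ has decision tree depth at least $s$ with probability at most $(5qw)^s$. A \emph{certificate} of a function at an input is a set of variables whose values at that input force the value of the function. The next lemma is a variant of the argument of Beame and H{\aa}stad~\cite{BH}.

\begin{lemma}\label{la:switch}
Let $p\le n^3$ and $T\le\log n$, and let the initial content of each cell depend on at most two Boolean variables. For every constant $C$ there are $D=O(\log n)$ and $q=(\log n)^{-O(T)}$ such that after a $q$-restriction, with probability at least $1-n^{-C}$, every quantity has a certificate of size at most $D$ at every input.
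\end{lemma}
\begin{proof}
Let $D\ge2$ be even and $q_0=1/(2^{14}D)$. We apply one $q_0$-restriction per step, so $q=q_0^T$. Restrictions do not enlarge certificates. Suppose that the claim holds up to step $t-1$.

Then $\sigma_{i,t}$ has certificates of size $2D$. Each of its values is taken on at least a fraction $4^{-D}$ of the inputs, so it has at most $4^D$ values. Hence at most $p4^D$ cells can be written in step $t$. For these cells $c$ consider all nonzero Boolean functions of the forms ``$\sigma_{i,t}=a$'', ``$\kappa_{c,t-1}=a$'' and ``some processor in $[i,j]$ writes to $c$ in step $t$''. There are at most $3p^38^D$ of them, and each is a DNF of width $2D$. After the next restriction all have decision trees of depth at most $D/2$, except with probability
\[ 3p^38^D(10q_0D)^{D/2}\le 3p^34^{-D}. \]

Now states have certificates of size $D/2$. To certify a written value, we certify the state of the writer and that no earlier processor of the relevant interval writes to $c$. If there is no writer, we certify this fact and, for $\kappa_{c,t}$, also the old content. In each case $D$ variables suffice. Cells that cannot be written keep their certificates. It remains to choose $D$ with $3Tp^34^{-D}\le n^{-C}$.
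\end{proof}

\paragraph{Interactions.} Let $u$ and $v$ be modifications of an input $X$ that concern disjoint sets of cells. We write $X^u$, $X^v$ and $X^{uv}$ for the modified inputs.

\begin{lemma}\label{la:inter}
Suppose that the answer on $X^{uv}$ differs from the answers on $X^u$ and on $X^v$. Then, for $(w,w')=(u,v)$ or $(v,u)$, there are a first argument $h$ and a quantity $f\in\{h^*[X],h^*[X^w]\}$ with
\[ h(X^w)\ne h(X)\qquad\text{and}\qquad f(X^{w'})\ne f(X). \]
\end{lemma}
\begin{proof}
On the four inputs, every quantity is a function of two bits that tell whether $u$ and $v$ are applied. Call it \emph{simple} if it depends on at most one of them. All quantities at time $0$ are simple, and $\sigma_{1,T}$ is not. Take an earliest quantity that is not simple. It must have two arguments; let $h$ be the first.

If $h$ were constant, its partner would be the same on all four inputs, and our quantity would be a function of one simple quantity. So $h$ depends on exactly one modification $w$. Its only partners are then $h^*[X]$ and $h^*[X^w]$. One of them, $f$, must depend on the other modification $w'$. Since $h$ and $f$ are simple, both dependences are visible at $X$.
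\end{proof}

\section{A Lower Bound for the Grid Incidence Problem}
\label{sec:grid}
All parts of Theorem~\ref{thm:lower} are derived from one problem. Let $g,m,\ell\ge1$ be integers with $g(m+\ell)=O(n)$, and let $\delta=n^{-4}$.

\begin{problem}[Grid Incidence]
The input consists of $g$ groups of items. Each group has
\begin{enumerate}
\item numbers $x_i\in[6i,6i+1]$ for $0\le i<m$,
\item numbers $y_j\in[6j,6j+1]$ for $0\le j<3m$,
\item lines $y=s_\lambda x+b_\lambda$ with $s_\lambda\in[1,2]$ and $b_\lambda\in[0,6m]$ for $1\le\lambda\le\ell$.
\end{enumerate}
The input is \emph{positive} if $y_j=s_\lambda x_i+b_\lambda$ for some three items of one group. It is \emph{negative} if $|y_j-s_\lambda x_i-b_\lambda|>\delta$ for all such triples. Distinguish these two cases. In the \emph{unit slope version} all $s_\lambda$ equal $1$.
\end{problem}

Our machines see each item only after it has been rounded to one of finitely many values. Consequently all sets below are measurable, and all sums have finitely many nonzero terms.

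\begin{lemma}\label{la:grid}
If a randomized machine with $p\ge n$ processors solves the grid incidence problem in $T\ge1$ steps with error probability at most $1/10$, then
\[ p\,(\log n)^{O(T)}\ \ge\ g\cdot\min\{m\ell,\ (m^2\ell)^{2/3}\}. \]
For the unit slope version, $p\,(\log n)^{O(T)}\ge g\cdot\min\{m\ell,\ m^2\}$.
\end{lemma}

Since $gm\ell=O(n^2)$, we may assume $p\le n^3$ and $T\le\log n$. We first show that independent random modifications of a random input seldom interact. Then we compare a planted incidence with independent modifications.

\paragraph{Independent Moves.} Let $X$ be an input whose items are independent and uniform in their ranges. Fix a group $\gamma$. A \emph{move} of type $1$, $2$ or $3$ replaces one item of that type in $\gamma$ by a new value. A move of type $12$ consists of a move of type $1$ and a move of type $2$. For a type $S\in\{1,2,3,12\}$, the number of ways to choose the replaced items is $n_S$, where
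\[ n_1=m,\qquad n_2=3m,\qquad n_3=\ell,\qquad n_{12}=3m^2 . \]
Let $\mu$ be the probability measure on the moves of a given type that chooses the items and their new values uniformly. A $\mu$-random move preserves the distribution of $X$.

For a deterministic machine and a quantity $f$ we define two sets of moves of type $S$, which also depend on $X$ and $\gamma$.
\begin{itemize}
\item $W_S(f)$ contains the moves that change $f$. For $S=12$ we require instead that $f$ depends on both parts of the move, on the four inputs obtained by applying any subset of the two parts.
\item $R_S(f)$ contains the moves $w$ for which there is a first argument $h$ with $w\in W_S(h)$ and $f\in\{h^*[X],h^*[X^w]\}$.
\end{itemize}
We abbreviate $\sum_\gamma \mathbb{E}_X\sum_f(\cdots)$ by $\langle\cdots\rangle$ and omit the argument $f$.

\begin{lemma}\label{la:moments}
There is $H=p(\log n)^{O(T)}$ such that for all types $S,S'$ and for $V\in\{W,R\}$,
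\[ \langle\mu(V_S)\rangle\le \frac{H}{n_S}\qquad\text{and}\qquad
\langle\mu(V_S)\,\mu(W_{S'})\rangle\le\frac{H}{n_Sn_{S'}} . \]
\end{lemma}
\begin{proof}
Draw a table with four independent values for each item. Select one of the four by two bits, a \emph{left} and a \emph{right} one, and let $X$ be selected by a uniformly random vector $z$ of all these bits. Flipping one bit replaces one item. Given $X$, the values obtained by flipping single bits are independent and uniform.

Let $N$ be the number of triples $(f,I,I')$ in which $I$ is a set of left bits and $I'$ a set of right bits, all from one group, such that flipping $I$ is a move in $V_S(f)$ and flipping $I'$ is a move in $W_{S'}(f)$. By this independence,
\[ \mathbb{E}N=n_Sn_{S'}\,\langle\mu(V_S)\,\mu(W_{S'})\rangle . \]
Fix the table and take $q,D$ from Lemma~\ref{la:switch}. Declare each bit free with probability $q$ and fix the others as in $z$. This is a $q$-restriction. Let $N'$ count those triples whose bits are all free; then $\mathbb{E}N'\ge q^4\,\mathbb{E}N$. We bound $N'$ when all restricted quantities have certificates of size $D$. Only flips of free bits are considered.

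A single flip that changes $f$ lies in the certificate at $z$. If $f$ depends on both bits of a pair, then one of them, $i$, lies in the certificate at $z$. The other lies in that certificate or in the certificate at $z$ with $i$ flipped. So each set $W_S(f)$ contains at most $2D^2$ of our moves.

For the same reason, a state takes at most $1+D+D^2$ values within Hamming distance $2$ of $z$. On these inputs there are therefore $O(pTD^2)$ triples $(i,t,c)$ such that processor $i$ writes to $c$ in step $t$. A quantity that is not constant on these inputs is a state, the content of an input cell or of such a cell $c$, or some $\omega_{c,t,J}$ with $i\in J$ for such a triple. There are $p(\log n)^{O(1)}$ such quantities.

Hence there are $p(\log n)^{O(1)}$ pairs $(f,I)$ for $V=W$. The same holds for $V=R$, because a move in $W_S(h)$ accounts for at most two quantities $f$. Each pair extends to at most $2D^2$ triples, so $N'\le p(\log n)^{O(1)}$.

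For an arbitrary restriction the same count applies with $D$ replaced by the total number $O(n)$ of bits, and gives $N'\le n^{O(1)}$. For large $C$, the exceptional restrictions of Lemma~\ref{la:switch} thus contribute at most $1$ to $\mathbb{E}N'$. We obtain $\mathbb{E}N\le q^{-4}p(\log n)^{O(1)}$, which is the second inequality. Counting pairs instead of triples gives the first.
\end{proof}

\paragraph{Planted Moves.} A move of type $1$ or $2$ is determined by its new value, since the ranges of the items are disjoint. So a move of type $12$ is a point $(x,y)$, and $\mu$ is normalized Lebesgue measure on a set of area $3m^2$.

Choose independent $\mu$-random moves $x$ of type $1$ and $(\lambda,s,b)$ of type $3$, and put $y=sx+b$. Then $0\le y<18m$, and $y$ is uniform modulo $6$. So $y$ is a move of type $2$ with probability $1/6$. Let $\nu$ be the distribution of the three moves conditioned on this event.

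\begin{lemma}\label{la:radon}
(a) In both versions of the problem, any two of the three moves have under $\nu$ a joint density of at most $18$ with respect to $\mu\times\mu$.

(b) In the version with slopes in $[1,2]$, all sets $Z$ and $L$ of moves of types $12$ and $3$ satisfy $\nu(Z\times L)\le 11\,(\mu(Z)\mu(L))^{2/3}$.
\end{lemma}
\begin{proof}
The conditioning multiplies probabilities by at most $6$. We write $|\cdot|$ for Lebesgue measure.

(a) Before conditioning, $x$ and the line are independent. Let $Y$ be a set of moves of type $2$. Given the line, $y\in Y$ has probability at most $|Y|/(sm)\le3\mu(Y)$. Given $x$, it has probability at most $|Y|/(6m)\le\mu(Y)$.

(b) This is the Radon transform inequality for sets; we include the standard proof. Let $F(s,b)=|\{x:(x,sx+b)\in Z\}|$. Every set $E\subset\mathbb{R}$ of finite measure satisfies $\int_E\int_E|x-x'|\,dx\,dx'\ge|E|^3/4$. For fixed $x\ne x'$ the map $(s,b)\mapsto(sx+b,sx'+b)$ has Jacobian $|x-x'|$. Therefore
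\[ \int F^3\,ds\,db\le4\int 1_Z(x,sx+b)\,1_Z(x',sx'+b)\,|x-x'|\,ds\,db\,dx\,dx'=4|Z|^2 .\]
Let $L_\lambda=\{(s,b):(\lambda,s,b)\in L\}$. By H\"older's inequality,
\[ \nu(Z\times L)=\frac{6}{m\cdot6m}\,\mathbb{E}_\lambda\int_{L_\lambda}F
\le\frac{(4|Z|^2)^{1/3}}{m^2}\,\mathbb{E}_\lambda|L_\lambda|^{2/3}. \]
Now use $|Z|=3m^2\mu(Z)$, $\mathbb{E}_\lambda|L_\lambda|=6m\mu(L)$, concavity, and $4\cdot18^2<11^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{la:grid}]
Choose $X$, a uniformly random group $\gamma$, and $\nu$-random moves in $\gamma$. Let $u$ be the planted point and $v$ the planted line. The input $X^{uv}$ is positive. The input $X$ fails to be negative with probability at most $3gm^2\ell\cdot2\delta/(6m)=O(n^{-2})$. By Lemma~\ref{la:radon}(a) the same holds for $X^u$ and $X^v$, up to a factor $18$.

So with probability at least $7/10-o(1)\ge1/2$ the machine accepts $X^{uv}$ and rejects $X^u$ and $X^v$. Fix its random choices so that this probability is at least $1/2$. Whenever this event occurs, Lemma~\ref{la:inter} applies.

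Suppose that $u$ changes a quantity. Let $u_S$, with $S\in\{1,2,12\}$, consist of those parts of $u$ on which the quantity depends. Then $u_S$ belongs to its set $W_S$, and the quantity has the same value on $X^{u_S}$ as on $X^u$. Applying this to $h$ or to $f$ in Lemma~\ref{la:inter}, we find $f$ and $S$ with
\[ (u_S,v)\in \bigl(R_S(f)\times W_3(f)\bigr)\cup\bigl(W_S(f)\times R_3(f)\bigr). \]
We write $\nu$ also for its marginals. The union bound gives
\begin{equation}\label{eq:main}
\frac g2\le\sum_{S\in\{1,2,12\}}\bigl\langle\nu(R_S\times W_3)+\nu(W_S\times R_3)\bigr\rangle .
\end{equation}
By Lemmas~\ref{la:radon}(a) and~\ref{la:moments}, the terms with $S=1$ and $S=2$ are $O(H/(m\ell))$. The term with $S=12$ is at most $18\langle\mu(R_{12})+\mu(W_{12})\rangle=O(H/m^2)$. This proves the bound for the unit slope version.

For slopes in $[1,2]$ we estimate the last term by Lemma~\ref{la:radon}(b) instead. For $\{S,S'\}=\{12,3\}$, H\"older's inequality and Lemma~\ref{la:moments} yield
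\[ \bigl\langle(\mu(R_S)\mu(W_{S'}))^{2/3}\bigr\rangle
\le\langle\mu(R_S)\rangle^{2/3}\,\langle\mu(W_{S'})^2\rangle^{1/3}
\le\frac{H}{(n_Sn_{S'})^{2/3}} . \]
So \eqref{eq:main} becomes $g=O\bigl(H/(m\ell)+H/(m^2\ell)^{2/3}\bigr)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}
We turn a grid incidence input into segment sets. Each segment depends on at most two items, so the sets are built in constant time with one processor per segment. A constant number of repetitions reduces the error probability to $1/10$. We describe one group; different groups are placed at horizontal offsets that are distinct multiples of $100m$.

Let $\eta=\delta/4$ and $\theta=n^{-6}/8$. Round $x_i,y_j,s_\lambda$ to the nearest multiples of $\theta$. Round $b_\lambda$ to the nearest number with $b_\lambda/\theta\equiv2\lambda-1\pmod{2\ell}$, so that the intercepts are distinct odd multiples of $\theta$. Rounding changes each \emph{residual} $|y_j-s_\lambda x_i-b_\lambda|$ by $O(n\theta)=o(\eta)$. Afterwards a positive input has a residual $o(\eta)$, and in a negative input all residuals exceed $3\eta$. All coordinates below are multiples of $\theta$ of size $O(n)$, so scaling by $1/\theta$ makes them integers of size $O(n^7)$.

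The \emph{long segments} are the parts of the $\ell$ lines over $-1\le x\le6m-4$. They have at most $\ell^2$ crossings.

\paragraph{First-Last Intersection.} One color consists of the long segments. The other consists of the $3m^2$ pairwise disjoint segments $[x_i-\eta,x_i+\eta]\times\{y_j\}$. Two segments of different colors meet exactly if their residual is at most $s_\lambda\eta$. Hence there is an intersection for positive inputs and none for negative inputs. Whichever color is red, this can be read off from the output with one concurrent write.

\paragraph{Directed Distance.} Let $P$ consist of the long segments. They lie in the rectangle $\Lambda=[-3,6m-2]\times[-3,18m-2]$. Let $Q$ consist of the intersections of $\Lambda$ with the lines
\[ x=x_i\pm(2+\eta)\qquad\text{and}\qquad y=y_j\pm(2+\eta). \]
It has $12m^2$ crossings. Consecutive $x_i$, and consecutive $y_j$, differ by at least $5$ and at most $7$. It follows that a point of $\Lambda$ is within distance $2$ of $Q$ unless it lies in one of the squares $|x-x_i|<\eta$, $|y-y_j|<\eta$. The center of each square has distance $2+\eta$ from $Q$.

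A line that meets such a square has a residual below $3\eta$. So $d_H(P,Q)\le2$ for negative inputs, while $d_H(P,Q)\ge2+\eta-o(\eta)$ for positive inputs. The threshold $\rho=2+\eta/2$, which is a multiple of $\theta$, separates the two cases.

\paragraph{Undirected Distance.} Use the unit slope version. Add to $P$ the intersections of $\Lambda$ with the lines $y-x=\beta$ for all $\beta\in\frac32+3\mathbb{Z}$ between $-6m$ and $18m$. These $\beta$ are even multiples of $\theta$, so the segments of $P$ are parallel and pairwise disjoint. On each small square $y-x$ is within $1+2\eta$ of a multiple of $6$, so the new segments avoid the squares.

On $Q$ we have $-6m-\eta\le y-x\le18m+\eta$. Thus every point of $Q$ satisfies $|y-x-\beta|\le\frac32+\eta$ for one of our $\beta$. An axis-parallel path of length $|y-x-\beta|$ inside $\Lambda$ leads from it to the corresponding segment. Hence $d_H(Q,P)<2$, and the same threshold works for $D_H$.

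\paragraph{The Parameters.} The following choices respect the bounds on the numbers of segments and crossings up to constant factors. To respect them exactly, apply the formulas to $n/C$ in place of $n$ and to $\max\{n/C,k/C^2\}$ in place of each crossing bound $k$, for a large constant $C$. This changes $\Phi$ by a constant factor.

In the unit slope version take $m=\ell=\lceil k_Q/n\rceil$ and $g=\lceil n/m\rceil$. Then $P$ has no crossings, and Lemma~\ref{la:grid} gives the bound $gm^2=\Theta(k_Q)$ for both distances. By symmetry this settles the undirected distance. It also settles the directed distance when $k_P\le k_Q$.

For $k_P\ge k_Q$ use slopes in $[1,2]$ and take
\[ \ell=\lceil k_P/n\rceil,\qquad g=\lceil n/\ell\rceil,\qquad m=\bigl\lceil\sqrt{k_Q/g}\,\bigr\rceil . \]
Then $m\le\ell$, $g\ell=\Theta(n)$, $g\ell^2=\Theta(k_P)$ and $gm^2=\Theta(k_Q)$. Since $m\le\ell$, the bound of Lemma~\ref{la:grid} is
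\[ g(m^2\ell)^{2/3}=(gm^2)^{2/3}(g\ell^2)^{1/3}=\Theta\bigl(k_Q^{2/3}k_P^{1/3}\bigr). \]
For first-last intersection make the same choice with $k_P=k$ and $k_Q=n$. There are then $O(n)$ short segments, and the bound is $\Theta(n^{2/3}k^{1/3})$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}
We use constant-time versions of familiar sequential tools: random sampling~\cite{CS}, hierarchical cuttings~\cite{Ch}, and cuttings whose size depends on the number of crossings~\cite{BS}. The expression $n^{2/3}k^{1/3}$ is known from sequential algorithms for counting crossings~\cite{BS,P}.

Let $r=\lceil n^{\varepsilon'}\rceil$ for a small constant $\varepsilon'>0$. The notation $\Ot$ hides powers of $\log n$ whose exponents may depend on $\varepsilon'$. The notation $O^*$ also hides a power of $r$ with an absolute exponent. It suffices to use $O^*(\Phi)$ processors.

Lists are kept in arrays with a constant factor of slack. This is possible because the $j$ occupied entries of an array of length $M\le n^{O(1)}$ can be moved to an array of length $O(j)$ in constant time on $O(Mr)$ processors~\cite{GZ}; see also~\cite{KSS}. Space and processors are allocated according to the bounds proved below, and a construction that exceeds them aborts. We run $O(\log n)$ copies of each random construction and keep one that does not abort, so a constant success probability suffices. All numbers that occur are algebraic of bounded degree, are defined by $O(1)$ words, and can be compared in constant time.

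\paragraph{Cuttings.} A \emph{shape} is a semialgebraic set in the plane of bounded complexity. Its boundary is split into $O(1)$ points and \emph{arcs}, each vertical or $x$-monotone. Two arcs \emph{cross} if they have an isolated common point interior to both. A \emph{cell} is a relatively open trapezoid, an edge or a vertex of a vertical decomposition. A shape \emph{cuts} a cell if it meets the cell without containing it.

Let $M\le n^{O(1)}$ shapes with at most $K$ crossing pairs of arcs be given, together with a number $\pi\in[1/M,1]$. Choose $1/M=\pi_0\le\dots\le\pi_h=\pi$ with $\pi_i\le r\pi_{i-1}$ and $1\le h=O(1)$. Level $0$ is the plane, with the list of all shapes. Level $i$ is built as follows.

\step{1}{Draw a fresh sample that contains each shape independently with probability $\pi_i$.}
\step{2}{For each cell of level $i-1$ in parallel, form its vertical decomposition by the sampled shapes of its list. The resulting cells are its children.}
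\step{3}{For each child in parallel, list the shapes of its parent's list that cut it.}

\begin{lemma}\label{la:cut}
This construction takes constant time on $O^*(M+\pi K)$ processors. The last level has $\Ot(\pi M+\pi^2K)$ cells, each cut by $O(\pi^{-1}\log n)$ shapes.
\end{lemma}
\begin{proof}
A cell is defined by $O(1)$ shapes, so there are $n^{O(1)}$ possible cells. No shape of the $i$-th sample cuts a cell of level $i$. By the union bound, with high probability all lists of level $i$ have length $O(\pi_i^{-1}\log n)$. By Chernoff's bound, Step~2 then involves $O((\pi_i/\pi_{i-1})\log n)$ shapes per cell. It can be done in constant time on $O^*(1)$ processors per cell, by testing all candidate children against all these shapes.

The number of children of a cell is linear in one plus the number of these shapes and of their crossing points inside the cell. By Markov's inequality, with constant probability the $i$-th sample has $O(\pi_i^2K)$ crossing pairs for every $i$. The number $N_i$ of cells on level $i$ then satisfies
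\[ N_i/\pi_i\le O(\log n)\,N_{i-1}/\pi_{i-1}+O(\pi_iK). \]
Hence $N_i/\pi_i=\Ot(M+\pi K)$. Up to a factor $O^*(1)$ this also bounds the number of tests in Step~3.
\end{proof}

\paragraph{Finding Intersections.} Call a relation between red and blue objects \emph{planar} if it is determined by the signs of $O(1)$ polynomials of bounded degree, each involving two parameters of the red object and two of the blue object. Intersection of non-vertical segments is planar: it is decided by comparing $x$-coordinates and by comparing endpoints with supporting lines.

\begin{lemma}\label{la:planar}
For a planar relation on at most $M\le n^{O(1)}$ objects of each color, $O^*(M^{4/3})$ processors can find in constant time a related blue object for every red object that has one.
\end{lemma}
\begin{proof}
Let $F_j(M)$ be the number of processors needed when the signs of $j$ polynomials are still unknown. Clearly $F_0(M)=O(M)$, and for $M\le r^4$ we test all pairs.

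Otherwise consider one unknown sign. Each blue object defines two shapes in the plane of the red parameters, on which the polynomial is positive and negative. Lemma~\ref{la:cut} with $\pi=\Theta(r\log n/M)$ gives $\Ot(r^2)$ cells, each cut by at most $M/r$ shapes. Locate the red objects by brute force. Divide them into $\Ot(r^2)$ bunches of size at most $M/r^2$, each inside one cell. For every bunch and the blue objects that cut its cell, repeat this with the colors exchanged.

We are left with $\Ot(r^4)$ subproblems of size at most $M/r^3$. All other pairs fall into $O^*(1)$ subproblems in which the sign is known. Thus
\[ F_j(M)\le\Ot(r^4)\,F_j(M/r^3)+O^*(1)\,\bigl(F_{j-1}(M)+M\bigr). \]
The recursion has constant depth, and $j$ is bounded independently of $\varepsilon'$. Induction on $j$ gives $F_j(M)=O^*(M^{4/3})$.
\end{proof}

\begin{lemma}\label{la:find}
Let at most $M\le n^{O(1)}$ red and blue shapes with a planar intersection relation be given, and let $M\le K\le M^2$. There is a constant-time algorithm on $O^*(M^{2/3}K^{1/3})$ processors that either aborts or finds an intersecting blue shape for every red shape that has one. If at most $K$ pairs of arcs cross, then with high probability it does not abort.
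\end{lemma}
\begin{proof}
Apply Lemma~\ref{la:cut} with $\pi=M/K$, and apply Lemma~\ref{la:planar} to the list of every cell of the last level. This takes $O^*\bigl((M^2/K)(K/M)^{4/3}\bigr)$ processors, as claimed.

In addition, for every cell $\tau$ scan the list of its parent. Select a blue shape that meets $\tau$, if there is one, and report it to all red shapes that contain $\tau$. Likewise select a blue shape that contains $\tau$ and report it to all red shapes that meet $\tau$.

Consider a common point of a red and a blue shape, and follow the cells that contain it from level $1$ on. Either both shapes cut the last cell, or there is a first cell contained in one of them. In the second case both are in the list of its parent. So in both cases the red shape receives an answer.
\end{proof}

\paragraph{First-Last Intersection.} By symmetry it suffices to find leftmost points. We use a constant number of stages, with probabilities $1/n=\pi_0\le\dots\le\pi_h=1$ and $\pi_i\le r\pi_{i-1}$. Stage $i$ draws a fresh sample $B_i\subseteq B$ with probability $\pi_i$. It then truncates every red segment at its leftmost common point with $B_i$, if there is one, keeping the closed left part. The last stage gives the answer.

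Order the blue segments that meet a red segment by their leftmost common points with it. With high probability, one of the first $O(\pi_{i-1}^{-1}\log n)$ of them lies in $B_{i-1}$, unless there are fewer than that. So before stage $i$ the interior of each red segment meets $O(\pi_{i-1}^{-1}\log n)$ blue segments, and hence $O(r\log n)$ segments of $B_i$. The truncated red segments and $B_i$ together have $O^*(k)$ crossing pairs.

By Lemma~\ref{la:find}, we can test one prefix of each truncated red segment against $B_i$ on $O^*(n^{2/3}k^{1/3})$ processors. With $r$ such tests in parallel, we perform an $r$-ary search for all the required $x$-coordinates. The leftmost common point of two input segments has a rational $x$-coordinate with denominator $n^{O(1)}$. After a constant number of rounds each search interval contains at most one such number. The blue segment reported for its right end then yields the exact point.

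\paragraph{Hausdorff Distance.} Apply a rational rotation so that no segment of $P$ is vertical. Take as shapes the closed $\rho$-neighborhoods of the segments of $Q$. We must decide whether their union covers $P$. The neighborhoods of $j$ segments with $\chi$ crossings have a union of complexity $O(j+\chi)$. This follows by splitting the segments into $O(j+\chi)$ non-crossing pieces, for which the complexity is linear~\cite{KLPS}.

Run Steps 1--3 with $\pi=1$, starting from an open square that contains $P$, with two changes. Discard every cell that is contained in a shape, and in Step~2 decompose only the part of the cell outside the sampled shapes. In the proof of Lemma~\ref{la:cut}, crossing points are now replaced by vertices of the union of the sample. Their expected number is $O(\pi_in+\pi_i^2k_Q)$. So $O^*(k_Q)$ processors partition the uncovered part of the square into $\Ot(k_Q)$ cells. Call the two-dimensional ones \emph{holes}. The other cells lie on vertical lines and the uncovered set is open, so $d_H(P,Q)>\rho$ exactly if $P$ meets a hole.

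The top of a hole is the graph of a convex function, and its bottom is the graph of a concave function. Each is straight or an arc of radius $\rho$. Therefore a segment whose $x$-range overlaps that of the hole misses the hole exactly if it is on or above the top at both ends of the overlap, or on or below the bottom at both ends. Each test compares a corner with a line, or an endpoint with a line or with a semicircle of radius $\rho$. So this intersection relation is planar.

Suppose that $P$ meets no hole. Then no side of a hole crosses a segment of $P$ or a side of another hole. Indeed, at a transversal crossing the other arc would enter the hole. At an isolated tangency one arc is circular, and the other leaves its disc and so enters its hole. Both are impossible, since the holes are open and pairwise disjoint. Thus at most $k_P$ pairs of arcs cross.

Apply Lemma~\ref{la:find} to $P$ and the holes, with $n\le M=\Ot(k_Q)$ and $K=\max\{M,k_P\}$. Answer $d_H(P,Q)>\rho$ if it aborts or finds an intersection. This uses $O^*(k_Q+k_Q^{2/3}k_P^{1/3})$ processors. Running both directions decides the undirected problem on $O^*(k_P+k_Q)$ processors. \qed

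\section{Proof of Theorem~\ref{thm:box}}
Let $K\ge1$ be an integer and $\eta=1/(10K)$. The blue segments are the graphs of $y=sx+b$ over $[0,K+1]$, for integers $1\le s\le K$ and $1\le b\le K^2$. The red segments are $[i-\eta,i+\eta]\times\{j+\frac12\}$, for integers $1\le i\le K$ and $1\le j\le2K^2$. Over $[i-\eta,i+\eta]$ a blue segment stays within $1/10$ of its integer height at $i$. So there are no red-blue intersections.

There are $K^4$ ways to choose a blue segment and a number $i$. Modify the chosen segment by adding a symmetric tent function of height $2/3$ supported on $[i-\eta,i+\eta]$. It now meets exactly one red segment, in two points. Its common points with another blue segment can change only if the two had equal heights at $i$. Hence the answer to any query is changed by at most two of the $K^4$ modifications.

Place $g$ copies of this configuration side by side. An algorithm that makes $N$ queries behaves differently on a random modification than on the unmodified input with probability at most $2N/(gK^4)$. Thus $N=\Omega(gK^4)$. There are $O(gK^3)$ segments and $O(gK^6)$ crossings. Taking $K=\Theta((k/n)^{1/3})$ and $g=\Theta(n/K^3)$, with constants adjusted as in Section~\ref{sec:lower}, gives $N=\Omega(n^{2/3}k^{1/3})$. \qed

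\section{Concluding Remarks}
In three dimensions disjointness does not help. In the unit slope construction of Section~\ref{sec:lower}, lift the vertical segments of $Q$ to height $\theta$ and the segments of $P$ to height $2\theta$. All segments become pairwise disjoint, and no distance changes by more than $2\theta=o(\eta)$. So both Hausdorff distances of disjoint segments in $\mathbb{R}^3$ require $p\ge n^2/(\log n)^{O(T)}$ in the model of Theorem~\ref{thm:lower}.

It remains open whether the bounds of Theorem~\ref{thm:lower} hold for straight segments in polylogarithmic time. A proof would have to use a limit on the word size or on the instructions, and ours uses neither. It would also be interesting to know whether Theorem~\ref{thm:upper} can be made deterministic.

\end{document}
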